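# Weights and orders of convergence for the constrained multiple-sets split feasibility problem with affine sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the speed of a composite projection algorithm depends on the weights in the proximity function. All sets are closed affine subspaces of Hilbert spaces, the problem may be inconsistent, and the regularization parameters decrease slowly. We regard the order of convergence of the proximity values, capped at 2, as a function of the logarithms of the weights. Up to pluripolar sets, the functions that occur are exactly the restrictions of the plurisuperharmonic functions from an explicit tube into $[0,2]$. In particular, if least squares solutions exist for a set of weights of positive measure, then the order is positive for all weights. For two weights, solvability on an interval gives a sharp lower bound for the order, which is an elliptic integral.

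## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$, where $N,M\ge1$. The constrained multiple-sets split feasibility problem asks for

$$x\in\Omega\cap\bigcap_{i=1}^NC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^MQ_j.\tag{1.1}$$

The problem goes back to Censor and Elfving [2] and to Censor et al. [3]. One usually replaces it by the minimization over $\Omega$ of a proximity function, which gives positive weights $\alpha_i,\beta_j$ to the squared distances from the sets. The paper [1] presents a composite projection algorithm that converges to the minimum norm solution of a consistent problem, whatever the weights are.

For inconsistent problems, Combettes and Bondon [4] proved strong convergence of a closely related iteration when a least squares solution exists; see also the survey [5]. Iusem and De Pierro [6] studied how the least squares solutions of linear inequalities vary with the weights. In infinite dimensions, projection methods can diverge or be arbitrarily slow even for affine sets [7–9]. For one fixed linear problem, spectral conditions characterize the rates of regularization [10]. These results do not compare the rates obtained with different weights on an inconsistent problem.

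This suggests a question. *If the algorithm of [1] is fast for some weights, how fast must it be for the others?* We answer it for affine sets. Outside a pluripolar set, the order of convergence is the restriction of a plurisuperharmonic function (Theorem 3.4). Every such function with values in $[0,2]$ occurs (Theorem 3.5).

**A special case** Let $N=M=1$, let the sets be affine, and take the parameters $\xi_n=1/(n+2)$. Suppose that the proximity values approach their infimum with order 2 whenever $3\le\beta/\alpha\le4$. Then the iterates converge strongly whenever $2<\beta/\alpha<6$, and neither 2 nor 6 can be improved (Corollary 3.11).

Several tools come from other subjects. Continuation to complex weights is familiar for composite media [11] and for Bessmertnyĭ functions [12]. Subharmonicity of a growth exponent is a standard device for Lyapunov exponents [13]. Lemma 3.8 is Demailly's approximation argument [14].

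## 2 Preliminaries

### 2.1 Concepts

We write $P_C$ for the metric projection onto $C$ and $B(z,r)$ for an open ball in $\mathbb C^d$. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ denotes two such inequalities in opposite directions.

An upper semicontinuous function on a domain of $\mathbb C^d$ is *plurisubharmonic* (psh) if it satisfies the submean inequality on complex lines. A function $u$ is *plurisuperharmonic* if $-u$ is psh. If $\Phi$ is holomorphic with values in a Hilbert space, then $\log\|\Phi\|$ is psh.

A set is *pluripolar* if it lies in $\{v=-\infty\}$ for some psh function $v\not\equiv-\infty$ on $\mathbb C^d$. By Josefson's theorem this property is local, so biholomorphic maps preserve it [15]. A pluripolar set meets $\mathbb R^d$ in a set of $d$-dimensional Lebesgue measure zero. For $d=1$ the prefix "pluri" is dropped.

### 2.2 Mathematical model

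Except in Remark 3.12, **all the sets $\Omega,C_i,Q_j$ are closed affine subspaces**. We then call the problem *affine*. Consistency is not assumed.

Put $d=N+M-1$. A common factor of the weights can be absorbed in the step size, so we write

$$(\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_M)=(e^{s_0},e^{s_1},\dots,e^{s_d}),\qquad s_0=0,\quad s=(s_1,\dots,s_d)\in\mathbb R^d.$$

The proximity function is

$$g_s(x)=\frac12\sum_{i=1}^N\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^M\beta_j\|Ax-P_{Q_j}Ax\|^2 .$$

Its gradient has the Lipschitz constant $L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j$. We call $s$ *solvable* if $g_s$ attains its infimum on $\Omega$. Complex weights will range over the convex tube

$$T=\{z\in\mathbb C^d:\ |\operatorname{Im}(z_k-z_l)|<\pi\ \text{ for }0\le k,l\le d\},\qquad z_0=0.$$

It contains $B(0,1)$ and is invariant under real translations.

Let $o=P_\Omega0$ and $V=\Omega-o$, so that $o\perp V$. Since the projections are affine, there are a Hilbert space $Z=Z_0\oplus\dots\oplus Z_d$, a bounded linear map $J:V\to Z$ and a vector $c\in Z$, all independent of $s$, such that

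$$g_s(o+v)=\tfrac12\langle W(Jv-c),Jv-c\rangle,\qquad W=\operatorname{diag}(e^{s_0},\dots,e^{s_d}).\tag{2.1}$$

Any such representation may be used below. The operator $J^*WJ$ is the Hessian of $g_s$ along $\Omega$, so $\|J^*WJ\|\le L$. Define

$$Y=\overline{J(V)},\qquad W_Y=P_YW|_Y,\qquad D=JJ^*|_Y,\qquad y(s)=W_Y^{-1}P_YWc.\tag{2.2}$$

The operator $D$ is positive and injective, and $J(V)=D^{1/2}(Y)$. The point $y(s)$ is the projection of $c$ onto $Y$ for the equivalent norm $\|\cdot\|_s=\langle W\cdot,\cdot\rangle^{1/2}$. Hence

$$g_s(o+v)-\inf_\Omega g_s=\tfrac12\|Jv-y(s)\|_s^2.\tag{2.3}$$

Finally, for $\varepsilon>0$ put

$$R(\varepsilon,s)=\|\varepsilon(\varepsilon+D)^{-1}y(s)\|^2+\varepsilon^2.\tag{2.4}$$

### 2.3 The well-known lemmas

**Lemma 2.1** (Bedford–Taylor [16]; see also [15]) *Let $\varphi_j$ be psh on a domain and locally uniformly bounded above, and suppose that $\varphi=\limsup_j\varphi_j$ is bounded. Then its upper semicontinuous regularization $\varphi^*$ is psh, and $\{\varphi<\varphi^*\}$ is pluripolar.*

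**Lemma 2.2** (Ohsawa–Takegoshi [17]) *For each bounded pseudoconvex domain $G\subset\mathbb C^d$ there is a constant $K_G$ with the following property. For every bounded psh function $\psi$ on $G$ and every $z\in G$, some holomorphic function $f$ on $G$ satisfies $f(z)=1$ and $\int_G|f|^2e^{-2\psi}\le K_Ge^{-2\psi(z)}$.*

**Lemma 2.3** (Extended maximum principle [18]) *Let $G$ be a plane domain with nonpolar boundary, and let $v$ be subharmonic and bounded above on $G$. If $\limsup_{z\to\zeta}v(z)\le0$ for all $\zeta\in\partial G$ outside a polar set, then $v\le0$.*

## 3 Main results

We study the minimum norm iteration of [1, Algorithm 3.9].

**Algorithm 3.1** Choose $x_0\in H_1$ and $0<\gamma<2/L$, and set

$$x_{n+1}=P_\Omega(I-\gamma\nabla g_s)P_\Omega\big((1-\xi_n)x_n\big),\qquad n\ge0.\tag{3.1}$$

Throughout, the parameters $\xi_n\in(0,1)$ satisfy

$$\xi_n\to0,\qquad 0\le\frac1{\xi_{n+1}}-\frac1{\xi_n}\le1.\tag{3.2}$$

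Condition (3.2) implies $\sum_n\xi_n=\infty$. It holds for $\xi_n=(n+2)^{-\theta}$ with $0<\theta\le1$. We define the *order* of the algorithm by

$$p(s)=\sup\Big\{q\in[0,2]:\ g_s(x_n)-\inf_\Omega g_s=O(\xi_n^q)\Big\}.$$

The cap 2 is the usual saturation level of Tikhonov regularization.

**Fact 3.2** *For an affine problem the following statements hold.*

(i) *The order does not depend on $x_0$, $\gamma$ or $\{\xi_n\}$, and*

$$p(s)=-\limsup_{j\to\infty}\frac1j\log R(e^{-j},s).\tag{3.3}$$

(ii) *If $s$ is solvable, then $x_n$ converges strongly to the minimum norm minimizer of $g_s$ on $\Omega$. Otherwise $\|x_n\|\to\infty$.*

(iii) *If $s$ is solvable, then $p(s)\ge1$. If $p(s)>1$, then $s$ is solvable.*

The proof follows the spectral method of regularization theory [10] and rests on a scalar estimate.

**Lemma 3.3** *Let $r_0=1$ and $r_{n+1}(\lambda)=(1-\lambda)\big((1-\xi_n)r_n(\lambda)+\xi_n\big)$. Uniformly in $n$ and $\lambda\in[0,\gamma L]$,*

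$$|r_n(\lambda)|\lesssim\frac{\xi_n}{\xi_n+\lambda}\le2|r_n(\lambda)|+2\xi_n .$$

*Moreover, $\pi_n:=\prod_{k<n}(1-\xi_k)\le\xi_n/\xi_0$.*

*Proof* Put $\mu=1-|1-\lambda|$ and $m_n=\frac12(1/\xi_n-1/\xi_0)$. We claim that $|r_n|\le(1+\mu m_n)^{-1}$. This holds for $n=0$. Since $\xi_nm_n\le\frac12$, $m_{n+1}\le m_n+\frac12$ and $(1-\mu)(1+\mu/2)^2\le1$, induction gives

$$|r_{n+1}|\le\frac{(1-\mu)(1+\xi_n\mu m_n)}{1+\mu m_n}\le\frac1{(1+\mu/2)(1+\mu m_n)}\le\frac1{1+\mu m_{n+1}}.$$

Because $\gamma L<2$, we have $\lambda\lesssim\mu$. Thus $1+\lambda/\xi_n\lesssim1+\mu m_n$, which proves the first inequality.

The second inequality is clear for $\lambda>\frac12$. For $\lambda\le\frac12$, the increasing map $r\mapsto(1-\lambda)((1-\xi)r+\xi)$ has the fixed point

$$\rho(\xi)=\frac{(1-\lambda)\xi}{\lambda+(1-\lambda)\xi}\le1,$$

which is nondecreasing in $\xi$. Since $\xi_n$ is nonincreasing, induction yields $r_n\ge\rho(\xi_n)\ge\xi_n/(2(\xi_n+\lambda))$.

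Finally, (3.2) gives $\xi_{k+1}/\xi_k\ge1/(1+\xi_k)\ge1-\xi_k$. □

*Proof of Fact 3.2* Fix $s$ and write $y=y(s)$. The constants in this proof are independent of $n$ and $\varepsilon$.

(i) Put $v_n=P_Vx_n$, so that $x_n=o+v_n$ for $n\ge1$. Since $J^*Wc=J^*Wy$, the iteration becomes

$$v_{n+1}=(1-\xi_n)v_n-\gamma J^*W\big((1-\xi_n)Jv_n-y\big).\tag{3.4}$$

The operator $\Lambda=\gamma DW_Y$ is self-adjoint on $(Y,\|\cdot\|_s)$, with spectrum in $[0,\gamma L]$. By (3.4),

$$Jv_n-y=-r_n(\Lambda)y+\pi_n(I-\Lambda)^nJv_0.$$

Lemma 3.3 and the spectral theorem give

$$\|Jv_n-y\|_s+\xi_n\asymp\|\xi_n(\xi_n+\Lambda)^{-1}y\|_s+\xi_n.$$

Next we replace $\Lambda$ by $D$. We have

$$\|\varepsilon(\varepsilon+\Lambda)^{-1}y\|_s\le\inf_{z\in Y}\big(\|y-\Lambda z\|_s+\varepsilon\|z\|_s\big)\le2\|\varepsilon(\varepsilon+\Lambda)^{-1}y\|_s.$$

For the left inequality write $y=(y-\Lambda z)+\Lambda z$. For the right one take $z=(\varepsilon+\Lambda)^{-1}y$. The same inequalities hold for $D$ in the original norm. The two infima are comparable, because $\gamma W_Y$ is invertible. By (2.3), therefore,

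$$g_s(x_n)-\inf_\Omega g_s+\xi_n^2\asymp R(\xi_n,s)\qquad(n\ge1).\tag{3.5}$$

The function $R(\cdot,s)$ is increasing, $\varepsilon^2\le R(\varepsilon,s)\le\|y\|^2+\varepsilon^2$, and $1\le\xi_n/\xi_{n+1}\le2$. Hence (3.5) implies (3.3).

(ii) If $s$ is solvable, the minimum norm minimizer is $o+v^*$, where $Jv^*=y$ and $v^*\perp\ker J$. With $\Lambda'=\gamma J^*WJ$, formula (3.4) gives

$$v_n-v^*=-r_n(\Lambda')v^*+\pi_n(I-\Lambda')^nv_0.$$

This tends to zero, since $\ker\Lambda'=\ker J$ and $r_n\to0$ boundedly on $(0,\gamma L]$.

In every case $R(\varepsilon,s)\to0$ as $\varepsilon\to0$, because $D$ is injective. So $\{x_n\}$ is a minimizing sequence, and each of its weak cluster points is a minimizer. If $s$ is not solvable, it therefore has no bounded subsequence.

(iii) Let $\sigma$ be the spectral measure of $D$ at $y$. By (2.3), $s$ is solvable if and only if $\int\lambda^{-1}d\sigma<\infty$. In that case $R(\varepsilon,s)=O(\varepsilon)$, since $\varepsilon^2/(\varepsilon+\lambda)^2\le\varepsilon/\lambda$. If $p(s)>1$, then $\sigma([0,\varepsilon])\le4R(\varepsilon,s)=O(\varepsilon^q)$ for some $q>1$, and the integral is finite. □

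For a consistent problem we have $y(s)=c$ for all $s$, so the order is constant. The next two theorems describe the general case.

**Theorem 3.4** *For every affine problem there is a plurisuperharmonic function $u:T\to[0,2]$ such that $p\ge u$ on $\mathbb R^d$, with equality outside a pluripolar set.*

*Proof* Complexify the spaces in (2.2) and replace $s$ by $z\in T$. The numbers $\operatorname{Im}z_0,\dots,\operatorname{Im}z_d$ lie in an interval of length less than $\pi$. So there is a real $\theta$ with $\operatorname{Re}(e^{-i\theta}e^{z_k})>0$ for all $k$. Then $e^{-i\theta}W_Y$ is coercive, and hence invertible. It follows that $y(z)$ is holomorphic on $T$.

By (2.4), $R(\varepsilon,z)$ is the squared norm of a holomorphic vector function. Thus $\varphi_j=\frac1j\log R(e^{-j},\cdot)$ is psh, and

$$-2\le\varphi_j(z)\le\tfrac1j\log\big(1+\|y(z)\|^2\big).$$

Consequently $\varphi=\limsup_j\varphi_j$ takes values in $[-2,0]$. By (3.3), $p=-\varphi$ on $\mathbb R^d$. Lemma 2.1 shows that $u=-\varphi^*$ has the required properties. □

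**Theorem 3.5** *Let $N,M\ge1$, and let $u:T\to[0,2]$ be plurisuperharmonic. There is an affine problem with $H_1=H_2=\ell^2$ and $A=I$ such that $p(s)=u(s)$ for every $s\in\mathbb R^d$.*

The construction takes four lemmas. Let $\Delta=\{\tau\in(0,1)^{d+1}:\tau_0+\dots+\tau_d=1\}$, with the measure $d\tau=d\tau_1\cdots d\tau_d$. For $h\in L^1(\Delta)$ define

$$(\mathcal Kh)(s)=\int_\Delta\frac{\sqrt{\tau_0}\,h(\tau)}{\sum_{k=0}^d\tau_ke^{s_k}}\,d\tau,\qquad s\in\mathbb R^d.$$

The first lemma builds an affine problem from such functions.

**Lemma 3.6** *Let $(h_i)$ be a countable family of real functions with $\sum_i\|h_i\|_{L^1}^2<\infty$, and let $\lambda_i\in(0,1]$. There is an affine problem with $H_1=H_2=\ell^2$ and $A=I$ such that, for each fixed $s$,*

$$R(\varepsilon,s)\asymp\varepsilon^2+\sum_i\Big(\frac{\varepsilon}{\varepsilon+\lambda_i}\Big)^2(\mathcal Kh_i)(s)^2.$$

*Proof* Factor $h_i=f_ie_i$ with $\|e_i\|_{L^2}=1$ and $\|f_i\|_{L^2}=\|h_i\|_{L^1}$. For $h_i\ne0$ one can take $e_i=(|h_i|/\|h_i\|_{L^1})^{1/2}$. Let $X=\bigoplus_iL^2(\Delta)$ and $f=(f_i)\in X$, and regard $e_i$ as a vector in the $i$th summand.

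Let $E:X\to X$ multiply $e_i$ by $\sqrt{\lambda_i}$ and be the identity on the orthogonal complement of all the $e_i$. Put

$$Z=X^{d+1},\qquad Ux=(\sqrt{\tau_k}\,x)_{k=0}^d,\qquad J=UE,\qquad c=(f,0,\dots,0).$$

The map $U$ is an isometry. Take $H_1=H_2=Z\oplus X\cong\ell^2$ and

$$\Omega=\{(Jx,(I-E^2)^{1/2}x):x\in X\},$$

which is an isometric copy of $X$. As the $d+1$ sets $C_1,\dots,C_N,Q_1,\dots,Q_M$ take

$$\{(\zeta,x)\in Z\oplus X:\zeta_k=c_k\},\qquad k=0,\dots,d.$$

Then (2.1) holds.

Since $E$ has dense range, $Y=UX$ and $D=UE^2U^*|_Y$. The operator $U^*WU$ is multiplication by $\sum_k\tau_ke^{s_k}$, and $U^*Wc=\sqrt{\tau_0}f$. Hence

$$U^*y(s)=\frac{\sqrt{\tau_0}\,f}{\sum_k\tau_ke^{s_k}},\qquad\langle U^*y(s),e_i\rangle=(\mathcal Kh_i)(s).$$

The component of $U^*y(s)$ orthogonal to all the $e_i$ contributes at most $\varepsilon^2\|y(s)\|^2$ to (2.4). □

The next lemma represents holomorphic functions on $T$ through $\mathcal K$ at a polynomial cost. In Lemmas 3.7 and 3.8, all implied constants depend only on $d$. Put

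$$\chi(s)=\exp\Big(-\sum_{l=1}^d\Big(s_l^2+\frac{s_l}{4d}\Big)\Big).$$

**Lemma 3.7** *Let $0<\delta\le\frac12$. Let $\Phi:T\to\ell^2(\mathbb C)$ be holomorphic, with $\|\Phi(z)\|\le(1+|z|)^{2d}$ on $(1-\delta)T$. Then there are real functions $h_i$ such that*

$$\Big(\sum_i\|h_i\|_{L^1}^2\Big)^{1/2}\lesssim\delta^{-2d},\qquad\sum_i(\mathcal Kh_i)(s)^2=\chi(s)^2\,\|\Phi((1-\delta)^2s)\|^2\quad(s\in\mathbb R^d).$$

*Proof* Let $F(z)=\exp(-\sum_{l}z_l^2)\,\Phi((1-\delta)^2z)$ and

$$\widehat F(k)=(2\pi)^{-d}\int_{\mathbb R^d}F(x)e^{-ik\cdot x}\,dx.$$

For $k\in\mathbb R^d$ put

$$k_0=-\sum_{l=1}^dk_l,\qquad\kappa(k)=\frac\pi2\sum_{l=0}^d|k_l|.$$

On $(1-\delta)^{-1}T$ we have $\|F(x+i\theta)\|\lesssim(1+|x|)^{2d}e^{-|x|^2}$. Shifting the contour gives $\|\widehat F(k)\|\lesssim e^{k\cdot\theta}$ whenever $i\theta\in(1-\delta)^{-1}T$. Let $\theta$ approach the point with coordinates

$$\theta_l=\frac{\pi}{2(1-\delta)}(\operatorname{sgn}k_0-\operatorname{sgn}k_l),$$

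which lies in the closure of the admissible set. There $k\cdot\theta=-\kappa(k)/(1-\delta)$, so

$$\|\widehat F(k)\|\lesssim e^{-(1+\delta)\kappa(k)}.\tag{3.6}$$

We now use the classical Dirichlet integral. If $\operatorname{Re}\nu_l>0$ and $\sum_{l=0}^d\nu_l=1$, then

$$\prod_{l=0}^d\Gamma(\nu_l)e^{-\nu_ls_l}=\int_\Delta\frac{\prod_l\tau_l^{\nu_l-1}}{\sum_l\tau_le^{s_l}}\,d\tau.$$

To see this, multiply the integrals $\int_0^\infty t_l^{\nu_l-1}\exp(-e^{s_l}t_l)\,dt_l$ and substitute $t_l=\rho\tau_l$. Choose $\nu_0=\frac34-ik_0$ and $\nu_l=\frac1{4d}-ik_l$ for $l\ge1$. We obtain

$$(\mathcal K\eta_k)(s)=e^{ik\cdot s}\exp\Big(-\sum_{l}\frac{s_l}{4d}\Big),\qquad\eta_k(\tau)=\tau_0^{-1/2}\prod_{l=0}^d\frac{\tau_l^{\nu_l-1}}{\Gamma(\nu_l)}.$$

All the exponents in $\eta_k$ have real part greater than $-1$. Stirling's formula gives $|\Gamma(\nu_l)|^{-1}\lesssim(1+|k_l|)^{1/2}e^{\pi|k_l|/2}$. Hence

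$$\|\eta_k\|_{L^1}\lesssim(1+|k|)^de^{\kappa(k)}.\tag{3.7}$$

The same function $\kappa$ appears in (3.6) and (3.7), and this is why $T$ is the right domain.

For each coordinate $F_i$ of $F$, put $\tilde h_i=\int\widehat F_i(k)\eta_k\,dk$. By Minkowski's inequality,

$$\Big(\sum_i\|\tilde h_i\|_{L^1}^2\Big)^{1/2}\lesssim\int_{\mathbb R^d}(1+|k|)^de^{-\delta\kappa(k)}\,dk\lesssim\delta^{-2d}.$$

Fubini's theorem and Fourier inversion give $(\mathcal K\tilde h_i)(s)=\chi(s)\Phi_i((1-\delta)^2s)$. The kernel of $\mathcal K$ is real, so the real and imaginary parts of the $\tilde h_i$ form the required family. □

**Lemma 3.8** *For every bounded psh function $\psi$ on $T$ there is a holomorphic map $\Phi:T\to\ell^2(\mathbb C)$ such that*

$$e^{\psi(z)}\lesssim\|\Phi(z)\|\lesssim r^{-d}(1+|z|)^{2d}\sup_{B(z,r)}e^{\psi}$$

*whenever $0<r\le1$ and $B(z,r)\subset T$.*

*Proof* The map $\Theta(z)=((z_l+2\pi i)^{-1})_{l=1}^d$ takes $T$ biholomorphically onto a bounded domain. This domain is pseudoconvex because $T$ is convex. Let $\Phi=(\Phi_i)$ be an orthonormal basis of the space of holomorphic functions on $T$ with

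$$\|f\|^2=\int_T|f|^2e^{-2\psi}\prod_{l=1}^d|z_l+2\pi i|^{-4}<\infty.$$

Then $\|\Phi(z)\|=\sup\{|f(z)|:\|f\|\le1\}$.

The product in the integral is the real Jacobian of $\Theta$, so Lemma 2.2 on $\Theta(T)$ gives the lower bound. The submean inequality for $|f|^2$ on $B(z,r)$ gives the upper bound. Thus $\Phi$ is locally bounded and has holomorphic coordinates, so it is holomorphic. □

**Lemma 3.9** *Let $\varphi_j:T\to[-1,0]$, $j\ge2$, be psh. There is an affine problem with $H_1=H_2=\ell^2$ and $A=I$ such that, for every $s\in\mathbb R^d$,*

$$\limsup_{j\to\infty}\varphi_j(s)\le-\frac{p(s)}2\le\limsup_{j\to\infty}\ \sup_{B(s,2/\sqrt j)}\varphi_j.\tag{3.8}$$

*Proof* Define

$$\psi_j(z)=j\max\{\varphi_j(z+x):x\in\mathbb R^d,\ |x|\le1/\sqrt j\}.$$

This function is upper semicontinuous, because the maximum is over a compact set. It inherits the submean inequality, so it is psh. Let $\Phi^{(j)}$ be given by Lemma 3.8 for $\psi_j$.

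If $z\in(1-1/j)T$, then $B(z,1/j)\subset T$ by convexity. As $\psi_j\le0$, we get $\|\Phi^{(j)}(z)\|\lesssim j^d(1+|z|)^{2d}$ for these $z$. Apply Lemma 3.7 with $\delta=1/j$ and rescale. This gives real functions $h_{j,i}$ with

$$\sum_i\|h_{j,i}\|_{L^1}^2\lesssim j^{-2},\qquad\sum_i(\mathcal Kh_{j,i})(s)^2=\chi(s)^2a_j(s)^2,$$

where $a_j(s)=j^{-3d-1}\|\Phi^{(j)}((1-1/j)^2s)\|$. Lemma 3.6 with $\lambda_{j,i}=e^{-j}$ now produces a problem for which

$$R(\varepsilon,s)\asymp\varepsilon^2+\sum_{j\ge2}\Big(\frac{\varepsilon}{\varepsilon+e^{-j}}\Big)^2a_j(s)^2.\tag{3.9}$$

Fix $s$, and write $s^{(j)}=(1-1/j)^2s$. Since $|s^{(j)}-s|\le2|s|/j$, for large $j$ we have

$$\psi_j(s^{(j)})\ge j\varphi_j(s),\qquad\sup_{B(s^{(j)},1/j)}\psi_j\le j\sup_{B(s,2/\sqrt j)}\varphi_j.$$

By Lemma 3.8, the number $\ell=\limsup_j\frac1j\log a_j(s)$ lies between the two outer terms of (3.8). In particular, $-1\le\ell\le0$.

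It remains to show that $p(s)=-2\ell$. By (3.9), $a_j(s)^2\lesssim R(e^{-j},s)$, so (3.3) gives $p(s)\le-2\ell$. Conversely, let $0<q<-2\ell$. Then $q<2$ and $a_j(s)^2\lesssim e^{-qj}$, whence

$$R(e^{-n},s)\lesssim e^{-2n}+\sum_{j\le n}e^{2(j-n)}e^{-qj}+\sum_{j>n}e^{-qj}\lesssim e^{-qn}.$$

Thus $p(s)\ge q$. Together with $p(s)\ge0$, this gives $p(s)=-2\ell$. □

*Proof of Theorem 3.5* Take $\varphi_j=-u/2$ for all $j$ in Lemma 3.9. By upper semicontinuity, both outer terms of (3.8) equal $-u(s)/2$. □

We can now say which sets of weights carry information about all the others. The solvable weights always form an $F_\sigma$ set, since they are the points where the lower semicontinuous function $\sup_{\varepsilon>0}\|(\varepsilon+D)^{-1/2}y(s)\|$ is finite.

**Corollary 3.10** *Let $\mathcal E\subset\mathbb R^d$ be an $F_\sigma$ set.*

(i) *Suppose that $\mathcal E$ is not pluripolar, as is the case when it has positive measure. If every $s\in\mathcal E$ is solvable for an affine problem, then $p$ has a positive lower bound on each compact subset of $\mathbb R^d$.*

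(ii) *Suppose that $\mathcal E$ is pluripolar. Then there is an affine problem for which every $s\in\mathcal E$ is solvable and has order 2, while $p=0$ almost everywhere.*

*Proof* (i) Let $u$ be as in Theorem 3.4. By Fact 3.2(iii), $u=p\ge1$ at some point of $\mathcal E$. The minimum principle gives $u>0$ on $T$. Since $u$ is lower semicontinuous and $p\ge u$, the claim follows.

(ii) The set $\Theta(\mathcal E)$ is pluripolar and $\Theta(T)$ is bounded. So there is a psh function $v\le0$ on $T$ with $v\not\equiv-\infty$ and $v=-\infty$ on $\mathcal E$. Write $\mathcal E$ as an increasing union of compact sets $\mathcal E_i$. Choose integers $2\le j_1<j_2<\cdots$ such that the open set $\{v<-i\}$ contains the $2/\sqrt{j_i}$-neighborhood of $\mathcal E_i$.

Apply Lemma 3.9 with $\varphi_j=\max\{v/i,-1\}$ for $j_i\le j<j_{i+1}$, and $\varphi_j=0$ for $j<j_1$. Then $p=2$ on $\mathcal E$, and $p(s)=0$ whenever $v(s)>-\infty$. The points of $\mathcal E$ are solvable by Fact 3.2(iii). □

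Now let $N=M=1$, and regard $p$ as a function of the ratio $t=\beta/\alpha$. For $0<a<b$ put $\Pi(x)=|x(x-a)(x-b)|^{-1/2}$ and

$$\omega(t)=\begin{cases}\int_0^t\Pi\Big/\int_0^a\Pi,&0<t<a,\\[2pt]1,&a\le t\le b,\\[2pt]\int_t^\infty\Pi\Big/\int_b^\infty\Pi,&t>b.\end{cases}$$

**Corollary 3.11** *Consider affine problems with $N=M=1$.*

(i) *Let $0<q\le2$. If $p\ge q$ on $[a,b]$, then $p(t)\ge q\,\omega(t)$ for all $t>0$. For some problem, equality holds for all $t$.*

(ii) *If every $t\in[a,b]$ is solvable, then $p\ge\omega$. This bound cannot be increased at any $t$.*

(iii) *If $p=2$ on $[a,b]$, then Algorithm 3.1 converges strongly whenever*

$$|t-b|<\sqrt{b(b-a)}.$$

*For some such problem, $\|x_n\|\to\infty$ whenever $|t-b|>\sqrt{b(b-a)}$.*

*Proof* The exponential maps $T$ conformally onto $\mathcal D=\mathbb C\setminus(-\infty,0]$. The Schwarz–Christoffel integral

$$\zeta(z)=\int_0^z\big(x(a-x)(b-x)\big)^{-1/2}dx$$

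maps the upper half-plane onto a rectangle whose vertical sides correspond to $[-\infty,0]$ and $[a,b]$. By reflection, $\operatorname{Re}\zeta/\zeta(a)$ extends $\omega$ to a continuous function on the sphere with values in $[0,1]$. This function equals 0 on $[-\infty,0]$, equals 1 on $[a,b]$, and is harmonic elsewhere. It is therefore superharmonic on $\mathcal D$.

(i) Transfer the function $u$ of Theorem 3.4 to $\mathcal D$. It is nonnegative and lower semicontinuous, and $u\ge q$ on $[a,b]$ outside a polar set. Lemma 2.3, applied to $q\omega-u$ on $\mathcal D\setminus[a,b]$, gives $u\ge q\omega$ there. Hence $p\ge q\omega$. Theorem 3.5 with $u=q\omega$ gives the case of equality.

(ii) The bound follows from (i) and Fact 3.2(iii). For each $q\in(1,2]$, the problem with $p=q\omega$ is solvable on $[a,b]$. Letting $q\downarrow1$ proves sharpness.

(iii) The involution $\iota(z)=b+b(b-a)/(z-b)$ interchanges $[-\infty,0]$ and $[a,b]$. By uniqueness in the Dirichlet problem, $\omega\circ\iota=1-\omega$. So $\omega=\frac12$ at the fixed points $b\pm\sqrt{b(b-a)}$ of $\iota$.

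Since $\omega$ is strictly monotone on $(0,a)$ and on $(b,\infty)$, we have $2\omega>1$ between these points and $2\omega<1$ beyond them. Both assertions now follow from (i) with $q=2$ and Fact 3.2(ii), (iii). □

**Remark 3.12** Corollary 3.10(i) fails for general convex sets. Take $\Omega=H_1=\mathbb R^2$, $C=\{0\}\times\mathbb R$, $A(x,y)=(x,x,y)$ and $Q=[2,\infty)\times Q'$, where

$$Q'=\{(x,y):y\ge2,\ x\le1-1/\log y\}.$$

With weights $(1,t)$, the proximity function $g$ satisfies

$$\inf_yg(x,y)=\tfrac12x^2+\tfrac t2\big((2-x)_+^2+(x-1)_+^2\big).$$

For $t<1$ the minimizing $x$ is less than 1, and $g$ attains its infimum for large $y$.

For $t>1$ the minimizing $x$ exceeds 1, so $g-\inf g$ is bounded away from zero on $\{x\le1\}$. If $x\ge1$ and $(x',y')=P_{Q'}(x,y)$, then the distance from $(x,y)$ to $Q'$ is at least $x-1+1/\log y'$. Hence $g(x,y)-\inf g\ge t/(2\log^2y')$. By nonexpansiveness, the $n$th iterate and its projection onto $Q'$ have norm $O(n)$. So the gap after $n$ steps is at least a constant times $(\log n)^{-2}$ for large $n$, and the order is zero for every $t>1$.
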